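# A Short Proof of the Crossover Closure Theorem for Positive and Negative Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*— An anomaly detector can list the local patterns that it allows or the local patterns that it forbids. Esponda, Forrest, and Helman proved that, with *r-chunk* detectors, positive conjunctive and negative disjunctive detection both recognize exactly the sets closed under *crossover closure*. The theorem is proved here by one chain of equivalences about the rejected strings. The proof uses no lemma and never compares a detector set with a canonical one. The same viewpoint reduces the comparison of match rules under negative disjunctive detection to the number of strings that a single detector matches. For string length $l$ and a common threshold $r$, $r$-chunks recognize strictly more languages than $r$-contiguous bits exactly when $r<l$, and $r$-contiguous bits with permutation masks recognize strictly more than Hamming distance exactly when $1<r<l$.**

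***Index Terms*— Negative detection, positive detection, crossover closure, match rules.**

| Symbol | Meaning |
|---|---|
| $l,\ r$ | String length and window length, $1\le r\le l$. |
| $U$ | The strings of length $l$ over an alphabet of $q\ge2$ symbols, which include 0 and 1. |
| $w$ | A window: a set of $r$ consecutive positions. |
| $x[w]$ | The symbols of $x$ in $w$, together with the position of $w$. |
| $\Upsilon,\ \Upsilon'$ | A detector set, and its complement among the detectors of the same kind. |
| $R(d)$ | The region of detector $d$: the set of strings that $d$ matches. |
| $CC(L)$ | The crossover closure of $L\subseteq U$. |

## I. Introduction

A detection scheme divides a universe of strings into those that it accepts as normal and those that it rejects as anomalous. If its detectors inspect only part of a string, some divisions cannot be made, because rejecting one string forces the rejection of others. A basic question about a match rule is therefore which sets can be accepted.

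Esponda, Forrest, and Helman [1] answered this question for the $r$-chunks rule. Their central result, Theorem 4.3 of [1], states that the languages of positive conjunctive detection, the languages of negative disjunctive detection, and the sets closed under crossover closure form the same class. Their proof works with the accepted strings. It extracts a second detector set from the accepted language and checks that the old and new sets accept the same strings.

In this paper we work with the rejected strings. Each negative detector rejects a fixed region of the universe, and a detector set rejects the union of its regions. Whether a set is such a union can be tested one string at a time. For $r$-chunks, that test is the negation of the condition that defines the crossover closure, and the theorem follows in both directions at once.

Section II reviews the earlier arguments, and Section III gives the definitions. Section IV contains the whole proof. Section V, which the proof does not need, uses regions to compare the match rules of [1] and finds all the parameters for which the containments are proper. Section VI sets the proof beside the earlier ones.

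## II. Related Work

D'haeseleer, Forrest, and Helman [2] observed that partial matching leaves *holes*: strings outside the self set that can be matched only by detectors that also match self. Our proof rests on this notion, since it amounts to saying that a set is recognizable exactly when it has no holes.

Ref. [1] introduced the framework used here. It derives the crossover closure theorem from a list of identities among four detection schemes (its Theorem 4.1) and from the calculation of the language accepted by the chunks of a sample (its Theorem 4.2). It also compares match rules, separating them by examples with $l=3$ and $r=2$. Stibor, Timmis, and Eckert [3] later studied how permutation masks change the location of the holes.

Similar results arise in other fields. As [1] points out, the crossover closure is the join of the projections of a relation [4], and Montanari [5] developed the related notion of a minimal network of binary constraints. The strictly locally testable languages of McNaughton and Papert [6] are defined by allowed or forbidden substrings, without regard to their positions in the interior of a word. Heinz [7] gave a unified account of learning such classes, and Rogers and Lambert [8] gave abstract characterizations for general relational structures.

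Linard, de la Higuera, and Vaandrager [9] organized the theory of strictly locally testable languages around a Galois connection between languages and sets of allowed substrings. Their argument carries over to $r$-chunks and gives the shortest earlier route to the theorem that we know. We write it out in Section VI-A.

The pointwise test that we use is the familiar one for open sets: a set is a union of basic sets exactly when each of its points lies in a basic set contained in it [10, §13]. Neither this test nor the description of a language by forbidden patterns is new. Our contribution is to use them to shorten the proofs of [1].

## III. Detectors and Detection Schemes

An *$r$-chunk* is a window together with an assignment of symbols to its positions. A chunk $d$ on window $w$ *matches* $x\in U$ if $x[w]=d$. Thus the chunks that match $x$ are exactly the chunks $x[w]$, one for each window.

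For a set $\Upsilon$ of chunks, negative disjunctive and positive conjunctive detection *recognize* the languages

$$
\begin{aligned}
Scheme_{ND}(\Upsilon)&=\{x\in U \mid \text{no } d\in\Upsilon \text{ matches } x\},\\
Scheme_{PC}(\Upsilon)&=\{x\in U \mid x[w]\in\Upsilon \text{ for every window } w\}.
\end{aligned}
$$

The *crossover closure* of $L\subseteq U$ is

$$CC(L)=\{x\in U \mid (\forall w)(\exists s\in L)\ s[w]=x[w]\},$$

and $L$ is *closed* if $CC(L)=L$. These are the definitions of [1]. We add one term.

**Definition:** The *region* $R(d)$ of a detector $d$ is the set of strings that $d$ matches. The empty set counts as a union of regions.

## IV. The Crossover Closure Theorem

**Theorem 1:** With $r$-chunk detectors, $Scheme_{ND}$ and $Scheme_{PC}$ each recognize exactly the subsets of $U$ that are closed under crossover closure.

*Proof:* For every $L\subseteq U$,

$$
\begin{aligned}
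&L=Scheme_{ND}(\Upsilon)\text{ for some }\Upsilon\\
\iff{}&U-L\text{ is a union of regions}\\
\iff{}&\text{each }x\notin L\text{ lies in a region disjoint from }L\\
\iff{}&(\forall x\notin L)(\exists w)(\forall s\in L)\ s[w]\ne x[w]\\
\iff{}&CC(L)=L.
\end{aligned}
$$

The third equivalence holds because the regions containing $x$ are the sets $\{s\mid s[w]=x[w]\}$. The fourth holds because its left side says that no string outside $L$ is in $CC(L)$, while $L\subseteq CC(L)$ always (take $s=x$).

Finally, requiring all chunks of $x$ to lie in $\Upsilon$ is the same as forbidding those in $\Upsilon'$, so the two schemes recognize the same languages. ∎

**Example:** Take binary strings with $l=3$ and $r=2$. The set $\{000,101\}$ is not recognizable, since the string $100$ lies only in the regions $10*$ and $*00$, and both meet the set. The set $\{000,001,100,101\}$ is recognizable, since its complement is the union of the regions $01*$ and $11*$.

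## V. Match Rules and Permutations

This section concerns negative disjunctive detection only. The definition of $Scheme_{ND}$ applies to any family $F$ of detectors. We write $\mathcal L(F)$ for the class of languages recognized, that is, the complements of unions of $F$-regions. Besides the family $Ch$ of $r$-chunks, we consider three families from [1], all with the same $l$ and $r$:

- $Rcb$ ($r$-contiguous bits): a detector $d\in U$ matches $x$ if $d[w]=x[w]$ for some window $w$.
- $Hd$ (Hamming distance): a detector $d\in U$ matches $x$ if they agree in at least $r$ positions.
- $Rcb^{\pi}$ (with permutation masks): a detector is a pair $(d,\pi)$, where $d\in U$ and $\pi$ permutes the positions. It matches $x$ if $\pi(d)$ matches $\pi(x)$ under $Rcb$. Different detectors may carry different masks.

Both comparisons below follow from one observation.

**Lemma 1:** If every $F$-region is a union of $G$-regions, then $\mathcal L(F)\subseteq\mathcal L(G)$. If, in addition, some nonempty $G$-region has fewer strings than every $F$-region, the containment is proper.

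*Proof:* A union of $F$-regions is a union of $G$-regions. The small $G$-region is nonempty and contains no $F$-region, so it is not a union of $F$-regions. ∎

### A. r-chunks and r-contiguous Bits

The containment in the next theorem, and the splitting of a detector into chunks that proves it, are from [1, Section IV-C].

**Theorem 2:** $\mathcal L(Rcb)\subseteq\mathcal L(Ch)$, and the containment is proper if and only if $r<l$.

*Proof:* The $Rcb$ region of $d$ is the union of the chunk regions $R(d[w])$. Every chunk region has $q^{l-r}$ strings.

Suppose $r<l$. Changing the first symbol of $d$ gives a string that agrees with $d$ on the last window but not on the first. Hence the $Rcb$ region of $d$ properly contains the region of its first chunk and has more than $q^{l-r}$ strings. Lemma 1 applies.

If $r=l$, the regions of both families are the singletons. ∎

### B. Permutation Masks and Hamming Distance

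Here too the containment, and the idea of moving the agreeing positions together, are from [1, Section VI-A]. Lemma 1 replaces the separating example given there.

**Theorem 3:** $\mathcal L(Hd)\subseteq\mathcal L(Rcb^{\pi})$, and the containment is proper if and only if $1<r<l$.

*Proof:* Two strings agree in at least $r$ positions exactly when some permutation makes them agree on a window. So the Hamming region of $d$ is the union of the regions $R(d,\pi)$ over all $\pi$.

Suppose $1<r<l$, and let $d=0^l$. The string $0^{r-1}\,1\,0\,1^{l-r-1}$ has $r$ zeros but no $r$ consecutive zeros. Hence $R(d,\mathrm{id})$, which contains $d$, is a proper subset of the Hamming region of $d$. All Hamming regions are balls of radius $l-r$ and have the same size, so Lemma 1 applies.

If $r=1$ or $r=l$, then $R(d,\pi)$ equals the Hamming region of $d$ for every $d$ and $\pi$. ∎

### C. Unrecognizable Languages

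Ref. [1] uses two tables of permutations to show that masks do not make every language recognizable. Region sizes give this directly. A detector of any of the families above, or an $r$-chunk applied after a mask, matches at least $q^{l-r}$ strings. If $r<l$, it follows that no set of such detectors rejects exactly one string. Thus $U-\{h\}$ is unrecognizable for every $h\in U$.

## VI. Discussion

### A. Comparison with Earlier Proofs

Let $W(L)$ be the set of chunks that occur in members of $L$. The proof in [1] first establishes the identity $CC(L)=Scheme_{PC}(W(L))$, which shows that closed sets are recognizable. For the converse, it takes $L=Scheme_{PC}(\Upsilon)$, replaces $\Upsilon$ by $W(L)$, checks that the language is unchanged, and applies the identity again.

The argument of [9], transferred to chunks and reduced to what the theorem needs, uses the same identity and two further facts:

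1) $L\subseteq Scheme_{PC}(\Upsilon)$ if and only if $W(L)\subseteq\Upsilon$.
2) $Scheme_{PC}$ is monotone.

For $L=Scheme_{PC}(\Upsilon)$, these give

$$L\subseteq CC(L)=Scheme_{PC}(W(L))\subseteq Scheme_{PC}(\Upsilon)=L.$$

The other direction again comes from the identity.

Both arguments introduce the operator $W$, factor $CC$ through it, compare the given detector set with $W(L)$, and treat the two directions separately. The proof of Theorem 1 has none of these steps. Its second equivalence is the pointwise test for a union, and the other three unfold definitions. All three proofs pass between the two schemes by complementing the detector set.

The theorem is elementary, and the saving in length over the reduced Galois argument is small. The simplification lies in removing the auxiliary operator and the facts about it.

### B. Positive Detection with r-contiguous Bits

The complementation step is specific to chunks. Theorem 4.1 of [1] asserts $Scheme_{ND}(\Upsilon)=Scheme_{PC}(\Upsilon')$ for $Rcb$ detectors as well, but that case fails.

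For $\Upsilon\subseteq U$, positive conjunctive detection accepts $x$ when each window of $x$ agrees with some member of $\Upsilon$, so its language is $CC(\Upsilon)$. Take binary strings with $l=2$, $r=1$, and $\Upsilon=\{00\}$. Then $Scheme_{ND}(\Upsilon)=\{11\}$, whereas $Scheme_{PC}(\Upsilon')=CC(\{01,10,11\})=U$.

In fact, positive $Rcb$ detectors recognize every closed set $L$, by taking $\Upsilon=L$. By Theorems 1 and 2, negative $Rcb$ detectors miss some closed sets whenever $r<l$. This is why Section V is stated for negative detection. The crossover closure theorem of [1] is unaffected, since it uses only the chunk case of the identity.

## VII. Conclusion

We proved the crossover closure theorem for $r$-chunks, for both schemes and all $1\le r\le l$, by asking when the rejected strings form a union of detector regions. Comparing the sizes of regions then settled when the containments of [1] are proper under negative disjunctive detection with a common threshold. The $r$-chunks rule is strictly stronger than $r$-contiguous bits exactly when $r<l$, and $r$-contiguous bits with masks is strictly stronger than Hamming distance exactly when $1<r<l$.
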